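# SUBQUADRATIC INVERSES AND ACTIVE SET UPDATES FOR SPARSE, POLYNOMIALLY CONDITIONED QUADRATIC MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A randomized procedure is given which replaces the dense inverse in an active set method by a compressed one. Consider a matrix of order $\nu$ with $O(\nu)$ nonzero entries in arbitrary positions and polynomially bounded condition number. Its compressed inverse is built in $\nu^{2+o(1)}$ bit operations and occupies $\nu^{3/2+o(1)}$ bits. It solves a system with any right hand side to inverse polynomial accuracy in $\nu^{3/2+o(1)}$ bit operations. If the Kuhn-Tucker matrices met in a quadratic minimization problem satisfy these assumptions, a change of the active set has expected amortized cost $\nu^{3/2+o(1)}$. Fast matrix multiplication is not used.

AMS(MOS) Subject Classification: 90C20, 65F50

Key Words: Quadratic programming, sparse matrices, update procedures, bit complexity, lattice reduction.

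## 1. Introduction

An update procedure is described for active set methods applied to sparse quadratic minimization problems. The starting point is the algorithm of Best and Ritter [4]. It keeps a dense matrix of conjugate directions and corrects it whenever the active set changes, so that storage and work per step are quadratic in the dimension. Sparse factorizations do not remove this cost in general, since some matrices with $O(\nu)$ nonzero entries have fill of order $\nu^2$ under every elimination order [16].

Let $K$ have order $\nu$, at most $N\ge\nu$ nonzero entries, and condition number at most $\kappa$. Let $\varepsilon$ be the required accuracy and put $L=\lceil\log_2(\nu\kappa/\varepsilon)\rceil$. We assume $L=O(\nu)$ and write $O^*(f)$ for $O(fL^2\nu^{o(1)})$. With probability at least $3/4$, our procedure turns $K$ into a representation of its inverse with

$$\text{set-up } O^*(N\nu),\qquad \text{storage } O^*(N+\nu^{3/2}),\qquad \text{work per system } O^*(N\nu^{1/2}).$$

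All three bounds count bits. If the Kuhn-Tucker matrices stay this well conditioned, the last bound is also the expected amortized cost of adding or dropping a constraint. The objective function need not be convex.

Consider the case $N=O(\nu)$ with $\kappa/\varepsilon$ polynomial in $\nu$. Kelner [13], improving on Peng and Vempala [18], solves one system in about $\nu^2$ bit operations. A stored inverse also costs about $\nu^2$ per right hand side, as does the reusable operator of [9]. Here a set-up with Kelner's exponent reduces the cost of every later system to $\nu^{3/2+o(1)}$. A bound of this kind is known over finite fields [7]. To my knowledge, no exponent below 2 was known in finite precision, even with unlimited set-up time.

Dynamic inverse algorithms [5, 1] achieve subquadratic updates, for instance $O(\nu^{1.529})$ for a column update and a row query. They store a dense matrix, rely on fast matrix multiplication, and do not handle arbitrary new right hand sides in that time.

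Several ingredients are borrowed:

- The idea of passing to a nearby system whose exact solution is cheap is Kelner's [13]. The lifting is Dixon's [6].
- Our representation is an integer analogue of the block Krylov representation in [7].
- Random perturbations were used to control invariant factors in [8]. Lemmas 3 and 4 adapt arguments from [2] and [12].
- The lattice reduction follows the recursive variants [17, 14, 19] of the algorithm in [15]. We prove the bound we need.
- The Schur complement update is classical [10].

The main new step is to perturb the *right hand side* so that the solution becomes a vector of short integers, and to find this perturbation in a lattice of dimension about $\nu^{1/2}$.

## 2. General description of the algorithm

The problem is to minimize

$$Q(x)=c'x+\tfrac12x'Cx\qquad\text{subject to}\qquad Ax\le b,$$

with a symmetric $(n,n)$-matrix $C$ and an $(m,n)$-matrix $A$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $|\cdot|$ for the maximum norm. The data are scaled so that $\|C\|,\|A\|\le1$. Real inputs are given with $O(L)$ binary digits. Integers are multiplied in nearly linear time, and a uniform random integer costs as much as its length.

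Put $\nu=n+m$. For a working set $W\subset\{1,\dots,m\}$, let $I_W$ be the diagonal matrix with ones in the positions of $W$ and zeros elsewhere, and set

$$K(W)=\begin{pmatrix}C&A'I_W\\ I_WA&I-I_W\end{pmatrix}.\tag{2.1}$$

This matrix is nonsingular if the rows of $A$ in $W$ are independent and $C$ is positive definite on their null space. The algorithm in [4] maintains these conditions also for indefinite $C$.

The vectors which drive that algorithm are solutions of systems with matrix (2.1). For the right hand side $(\nabla Q(x),0)$, the first block of the solution is the Newton search direction and the second holds the multipliers. For $(0,e_i)$ with $i\in W$, the first block is the direction which leaves constraint $i$ and is conjugate to the current face. The ratio and curvature tests need only products with $A$ and $C$. We therefore concentrate on solving $Kx=g$ for a fixed symmetric $K$ and many vectors $g$.

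We first replace $K$ by a symmetric integer matrix $M$, close to a multiple of $K$, with

$$M\equiv I\pmod p,\qquad p=2^L.$$

Systems with matrix $M$ are easy to solve modulo $P=p^k$. Let $v_0,\dots,v_{k-1}$ be the vectors of base $p$ digits of $v\bmod P$. Put $w_0=0$ and

$$z_j=(v_j+w_j)\bmod p,\qquad w_{j+1}=(v_j+w_j-Mz_j)/p.\tag{2.2}$$

The divisions are exact, and summation gives $M\sum_jp^jz_j\equiv v\pmod P$. If the entries of $M$ have $O(L)$ bits, so do all numbers in (2.2). Each digit thus costs one product with $M$.

The exact solution $M^{-1}v$ has denominators of about $\nu$ digits, so recovering it takes about $\nu$ products. An integer solution with about $\nu^{1/2}$ digits would take only that many products. To obtain one, we construct an integer $(\nu,s)$-matrix $B$ and a number $R$, with $s$ and $\log R$ both about $(\nu L)^{1/2}$, such that

$$\text{every }v\in\mathbb Z^\nu\text{ equals }Mz+By\text{ for some }z\in\mathbb Z^\nu,\ y\in\mathbb Z^s,\ |y|\le R.\tag{2.3}$$

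If $v$ is a large multiple of $g$, then $By$ is negligible and $z$ yields an approximate solution.

It remains to find a suitable $y$. The following lemma shows that only the $s$ residues $B'M^{-1}v \bmod P$ are needed for this.

**Lemma 1.** Let $M$ be a symmetric integer matrix with odd determinant. Let $R\ge\max\{\nu,s,8\}$ and $P\ge R^{13}$ be powers of two. Suppose that (2.3) holds and that, for all $z$ and $y$,

$$|Mz|\le R|z|,\quad |M^{-1}z|\le|z|,\quad |By|\le R|y|,\quad |B'z|\le R|z|.$$

For $v\in\mathbb Z^\nu$ with $|v|\le R^6$, set

$$\Theta=B'M^{-1}B\bmod P,\qquad t=B'M^{-1}v\bmod P,\qquad V=\begin{pmatrix}R^6I&0\\ \Theta&PI\end{pmatrix}.\tag{2.4}$$

Let $(y,y_0)\in\mathbb Z^{2s}$ be such that $|V(y,y_0)-(0,t)|$ is at most $R$ times its minimum over $\mathbb Z^{2s}$. Then

i) $|y|\le2R^2$,

ii) $M^{-1}(v-By)$ is an integer vector of maximum norm at most $R^{11}$.

*Proof.* Write $v=Mz^*+By^*$ as in (2.3). Then $|z^*|\le R^6+R^2$ and $\Theta y^*\equiv t-B'z^*\pmod P$. Hence $(R^6y^*,\,t-B'z^*)$ lies in $V\mathbb Z^{2s}$, at distance at most $2R^7$ from $(0,t)$.

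With $w=t-\Theta y-Py_0$, it follows that $|R^6y|\le 2R^8$ and $|w|\le2R^8$. This gives i).

Put $u=v-By$, so that $|u|\le2R^6$, and let $x=M^{-1}u\bmod P$. Then $B'x\equiv w\pmod P$. Apply (2.3) to the unit vectors:

$$e_i=Mz_i+By_i,\qquad |y_i|\le R,\quad |z_i|\le2R^2.$$

Since $M$ is symmetric,

$$e_i'x\equiv z_i'u+y_i'w\pmod P .$$

The integer on the right has modulus at most $4\nu R^8+2sR^9\le R^{11}$. Let $z$ be the vector of these integers. Then $Mz\equiv u\pmod P$ and $|Mz-u|\le R^{12}+2R^6<P$. Therefore $Mz=u$, which proves ii). ∎

The matrix $V$ does not depend on $v$ and has only about $(\nu L)^{3/2}$ bits. A reduced basis of its lattice, stored with $M$ and $B$, is our compressed inverse. Lemma 1 tolerates the exponentially large approximation factor $R$, so a weak and fast reduction suffices.

Two requirements govern the construction. First, (2.3) can hold only if the group $\mathbb Z^\nu/M\mathbb Z^\nu$ has at most $s$ generators. We enforce this by a small random perturbation of $M$. Second, products with $B$ must be cheap. We therefore build $B$ from two sparse factors.

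## 3. Detailed statement of the algorithm

Assume that $K$ is symmetric, $\nu\ge2$, $\|K\|\le1$, $\|K^{-1}\|\le\kappa$ and $0<\varepsilon\le1/2$. Set

$$p=2^L,\quad h=2^{3L+7},\quad \lambda=5L+8,\quad \mu=2^\lambda,\quad r=\lceil2\sqrt{\nu\lambda}\,\rceil,\quad J=\lfloor\log_2\nu\rfloor+1.$$

Note that $r\ge10$. Let $s$ be the least power of two with $s\ge4r$. Steps 1 to 4 construct the compressed inverse, Steps 5 to 7 apply it, and Step 8 treats changes of the working set.

**Step 1.** (Perturbing the matrix)

Round $hK$ to a symmetric integer matrix $\hat K$, keeping its zeros. Choose a Hankel matrix $H=(\eta_{i+j})$ and a diagonal matrix $D$. All $\eta_i$ and all diagonal entries of $D$ are independent and uniform on $\{0,\dots,4\nu^2-1\}$. Set

$$M=I+p(\hat K+H+D).$$

**Step 2.** (Choosing generators)

For each of the $J$ scales $\tau=1,2,4,\dots,2^{J-1}$, draw $400\lambda\tau$ independent vectors $f\in\mathbb Z^\nu$ with independent coordinates. With probability $1/\tau$ a coordinate is drawn uniformly from $\{0,\dots,2\mu-1\}$, and otherwise it is zero.

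Let $F$ have all these vectors as columns. Declare failure if $F$ has more than $4000\lambda\nu J$ nonzero entries.

**Step 3.** (Forming $B$)

A *random increment* is obtained as follows. Choose a scale uniformly, choose one of its vectors uniformly, and multiply that vector by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

Let each of the $s$ columns of $B$ be a sum of $8Jr$ increments, all independent. Store $B$ as $F\Gamma$, where $\Gamma$ has at most $8Jrs$ nonzero entries.

**Step 4.** (Reducing the lattice)

Let $R$ be the least power of two exceeding $\mu$, $2^r$, $s$, the number $\gamma(2s)$ of Lemma 6, and $16\mu Jr(\nu+s)$. The last number bounds the absolute row and column sums of $B$. Let $P$ be the least power of $p$ with $P\ge R^{13}$.

Compute $\Theta$ column by column with (2.2). Prepare the matrix $V$ of (2.4) as in Lemma 6.

**Step 5.** Given $g$ with $\|g\|\le1$, round $R^6g$ to an integer vector $v$. Compute $t=B'M^{-1}v\bmod P$ with (2.2).

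**Step 6.** Apply Lemma 6 to $a=(0,t/P)$, for which $Va=(0,t)$. Call the resulting integer vector $(y,y_0)$.

**Step 7.** Compute $z\equiv M^{-1}(v-By)\pmod P$ with (2.2), taking residues of least modulus. Return $x=phz/R^6$.

**Step 8.** (Adding or dropping a constraint)

Keep a compressed inverse of $K_0/2$, where $K_0$ is the matrix (2.1) of an earlier working set. Represent the current matrix as $K_0+U_1U_2'$. Also keep approximations to

$$Z=K_0^{-1}U_1,\qquad S=I+U_2'Z.$$

Let $a_i'$ be row $i$ of $A$, $e=e_{n+i}$ and $u=(a_i,0)-e/2$. Adding or dropping constraint $i$ changes (2.1) by $\pm(ue'+eu')$. Append the corresponding two columns to $U_1$, $U_2$ and $Z$, and border $S$. Solve systems by

$$(K_0+U_1U_2')^{-1}g=K_0^{-1}g-ZS^{-1}U_2'K_0^{-1}g.\tag{3.1}$$

After $\lceil\sqrt\nu\,\rceil$ working sets, take the current matrix as $K_0$ and repeat Steps 1 to 4.

**Remark.** For every outcome of Step 1,

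$$\|M/(ph)-K\|\le(1+\nu)(1+4\nu^2)/h\le\varepsilon/(8\kappa^2).$$

Consequently

$$\|phM^{-1}\|\le2\kappa,\qquad \|phM^{-1}-K^{-1}\|\le\varepsilon/4,\tag{3.2}$$

$$|Mz|\le\mu|z|,\qquad |M^{-1}z|\le|z|,\qquad |\det M|\le2^{\nu\lambda}.\tag{3.3}$$

The determinant is odd because $M\equiv I\pmod 2$.

## 4. Correctness and complexity properties

The first three lemmas of this section establish (2.3). They use the group

$$\Xi=\{\xi\in(\mathbb R/\mathbb Z)^\nu\mid M\xi=0\}.$$

It is the character group of $G=\mathbb Z^\nu/M\mathbb Z^\nu$, so it is isomorphic to $G$ and has $|\det M|$ elements. Write $\mathbf e(\theta)=\exp(2\pi i\theta)$. For $v\in\mathbb Z^\nu$, the mean of $\mathbf e(v'\xi)$ over $\Xi$ is 1 if $v\in M\mathbb Z^\nu$ and 0 otherwise.

**Lemma 2.** With probability at least $1-5\cdot2^{-3r/4}$, for every $k$ the group $\Xi$ has at most $k^r$ elements of order $k$.

*Proof.* By the Smith normal form, it suffices that $M$ have corank at most $r$ modulo every prime $q$, since $G$ is then a product of at most $r$ cyclic groups. The corank modulo 2 is zero, so let $q$ be odd. Each random number in Step 1 takes a given value modulo $q$ with probability at most $\pi_q=1/q+1/(4\nu^2)$.

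Suppose $q\le4\nu$. Fix $D$ and a nonzero vector $v$ modulo $q$, and let $j$ be its last nonzero position. Row $i$ of $Hv$ contains $\eta_{i+j}$ with a nonzero coefficient and contains no later $\eta$. Exposing the $\eta$'s in order shows that $Mv\equiv0$ has probability at most $\pi_q^\nu$.

The expected size of the kernel is thus at most $1+(q\pi_q)^\nu\le1+(1+1/\nu)^\nu<4$. Hence the corank exceeds $r$ with probability at most $4q^{-r}$. The sum of these bounds over $q\ge3$ is at most $4\cdot2^{-r}$.

Suppose $q>4\nu$, so that $\pi_q\le1/(2\nu)$. Fix $H$ and expose the entries of $D$ in order. Take a largest nonsingular submatrix, modulo $q$, of the leading block of order $i-1$, and border it with row and column $i$. The resulting determinant is a nonconstant affine function of $D_{ii}$.

So the rank of the leading block fails to increase at stage $i$ with conditional probability at most $\pi_q$. A corank above $r$ requires at least $r$ such failures, which has probability at most $\binom\nu r\pi_q^r\le2^{-r}$.

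Finally, a corank above $r$ implies that $q^r$ divides $\det M$. By (3.3) this forces $q\le2^{\nu\lambda/r}\le2^{r/4}$. The primes of the second case therefore contribute at most $2^{-3r/4}$. ∎

**Lemma 3.** Given $F$, let $\varphi(\xi)$ be the expectation of $\mathbf e(f'\xi)$ for a random increment $f$. With probability at least $1-2^{1-\lambda}$ over Step 2,

$$0\le\varphi(\xi)\le1-\frac1{8J}\qquad\text{for all nonzero }\xi\in\Xi.\tag{4.1}$$

*Proof.* Suppose that all coordinates of $\xi\in\Xi$ are at distance less than $1/\mu$ from the integers. Lift $\xi$ to a real vector with $|\xi|<1/\mu$. Then $M\xi$ is integral and $|M\xi|<1$, so $\xi=0$.

Call a coordinate *large* if its distance from the integers is at least $1/(2\mu)$. Every nonzero $\xi$ has a large coordinate. Assign to $\xi$ the scale $\tau$ for which the number of large coordinates lies in $[\tau,2\tau)$.

To count the elements of scale $\tau$, choose $\min\{2\tau,\nu\}$ positions containing all large coordinates. For each chosen position, specify the arc $[j/\mu,(j+1)/\mu)$ containing that coordinate. By the first paragraph, applied to differences, these data determine $\xi$. There are thus at most $(\nu\mu)^{2\tau}\le2^{4\lambda\tau}$ elements of scale $\tau$.

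Fix one of them. If $\xi_i$ is large, summing a geometric series shows that the mean of $\mathbf e(j\xi_i)$ over $0\le j<2\mu$ has modulus at most $1/2$. For a vector $f$ drawn at scale $\tau$ we obtain

$$|\mathbb E\,\mathbf e(f'\xi)|\le\Bigl(1-\frac1{2\tau}\Bigr)^\tau<0.61 .$$

By Hoeffding's inequality, the mean of $\cos(2\pi f'\xi)$ over the $400\lambda\tau$ vectors exceeds $3/4$ with probability at most $\exp(-200\lambda\tau\cdot0.14^2)\le2^{-5\lambda\tau}$. Summing over all $\xi$ and $\tau$ gives at most $2^{1-\lambda}$.

Now $\varphi(\xi)$ is the average, over the scales, of the mean of $(1+\cos2\pi f'\xi)/2$. Each of these $J$ means lies in $[0,1]$. Outside the exceptional event, one of them is at most $7/8$. This is (4.1). ∎

**Lemma 4.** If the conclusions of Lemmas 2 and 3 hold, then (2.3) holds with probability at least $1-3\cdot2^{-r}$ over Step 3.

*Proof.* Put $Y=2^r$. Let $y,\bar y$ be independent and uniform on $\{0,\dots,Y-1\}^s$. Let $\chi(B)$ be the probability, for fixed $B$, that $By$ and $B\bar y$ coincide in $G$. Since the columns of $B$ are independent,

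$$\#G\cdot\mathbb E\,\chi(B)=\sum_{\xi\in\Xi}\psi(\xi)^s,\qquad \psi(\xi)=\mathbb E\,\varphi\bigl((y_1-\bar y_1)\xi\bigr)^{8Jr}.$$

We have $\psi(0)=1$. Let $\xi$ have order $k\ge2$. The probability that $k$ divides $y_1-\bar y_1$ is at most $1/k+1/Y$. If it does not, (4.1) bounds the power of $\varphi$ by $e^{-r}\le1/Y$. As $Y\ge2^{10}$,

$$0\le\psi(\xi)\le\frac1k+\frac2Y\le\min\{k,Y\}^{-1/2}.$$

Use Lemma 2 for $k\le Y$, (3.3) for $k>Y$, and $s\ge4r$. This gives

$$\#G\cdot\mathbb E\,\chi(B)-1\le\sum_{k\ge2}k^{r}k^{-2r}+2^{\nu\lambda}Y^{-2r}\le3\cdot2^{-r}.$$

The variable $\#G\cdot\chi(B)-1$ is nonnegative. By Markov's inequality, $\chi(B)<2/\#G$ with the stated probability.

In that case the Cauchy-Schwarz inequality shows that the vectors $By$ represent more than half of $G$. This set of classes meets each of its translates. Hence every class has the form $B(y-\bar y)$ with $|y-\bar y|<Y\le R$. ∎

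The next two lemmas provide the lattice reduction. The *drop* of a real sequence $\ell$ is $\max_{i\le j}(\ell_i-\ell_j)$. A *move* replaces two neighbours $\ell_i\ge\ell_{i+1}$ by

$$\theta\ell_i+(1-\theta)\ell_{i+1},\qquad(1-\theta)\ell_i+\theta\ell_{i+1},\qquad 0\le\theta\le1.$$

For $\alpha>0$, convexity shows that a move increases no initial sum of the numbers $e^{\alpha\ell_i}$ and no final sum of the numbers $e^{-\alpha\ell_i}$.

**Lemma 5.** Let $d\ge4$ and $\Delta\ge1$. Split a sequence of length at most $d$ and drop at most $D_0$ into $\rho\ge2$ blocks of equal length. In a *sweep*, for $j=1,\dots,\rho-1$, moves are made within the union of blocks $j$ and $j+1$ which leave this union with drop at most $\Delta$. After $O(\rho^2\log d\,\log(2+D_0))$ sweeps, the whole sequence has drop at most $20\rho\Delta\ln d$.

*Proof.* After a sweep each block has drop at most $\Delta$. It therefore suffices to bound, for each $k<\rho$, the largest difference $D_k$ between an entry of the first $k$ blocks and a later entry outside them.

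Fix $k$ and $0<\alpha\le1/(\rho\Delta)$. Let $u_j$ and $v_j$ be the sums of $e^{\alpha\ell_i}$ and $e^{-\alpha\ell_i}$ over block $j$, and put

$$\Phi=\sum_{j\le k}(u_1+\dots+u_j),\qquad\Psi=\sum_{j>k}(v_j+\dots+v_\rho).$$

Neither quantity ever increases, and

$$e^{\alpha D_k}\le\Phi\Psi\le d^4e^{\alpha D_k}.\tag{4.2}$$

Consider one sweep. Let $\delta_j$ be the decrease of $u_1+\dots+u_j$, with $\delta_0=0$. Then $\delta=\delta_1+\dots+\delta_k$ is the decrease of $\Phi$. Throughout the sweep, $u_j$ stays within $\delta_{j-1}+\delta_j$ of its final value.

Just after blocks $j$ and $j+1$ are treated, $u_j\le e^{\alpha\Delta}u_{j+1}$. The final values therefore satisfy

$$u_j\le e^{\alpha\Delta}(u_{j+1}+\delta_{j-1}+2\delta_j+\delta_{j+1}),\qquad j<k.$$

Iterating gives $u_j\le3(u_k+4\delta)$ for $j\le k$. Let $u^\circ,v^\circ$ be the values of $u_k,v_{k+1}$ just after blocks $k$ and $k+1$ are treated. At the end of the sweep,

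$$\Phi\le3\rho^2(u^\circ+5\delta).$$

So either $\delta>\Phi/(30\rho^2)$ or $\Phi\le6\rho^2u^\circ$. The mirror argument applies to $\Psi$ and $v^\circ$. Moreover $u^\circ v^\circ\le d^2e^{\alpha\Delta}\le3d^2$. Hence each sweep either divides $\Phi\Psi$ by at least $1+1/(30\rho^2)$, or ends with

$$\Phi\Psi\le108\rho^4d^2\le d^{10}.$$

Now suppose $D_k\le D$, where $D\ge20\rho\Delta\ln d$, and take $\alpha=20\ln d/D$. By (4.2), $\Phi\Psi\le d^{24}$. After $O(\rho^2\log d)$ sweeps, and from then on, $\Phi\Psi\le d^{10}$ and thus $D_k\le D/2$. Repeated halving proves the lemma. ∎

**Lemma 6.** There is a function $\gamma$ with $\log\gamma(d)=d^{1+o(1)}$ for which the following holds. Let $d\ge4$ be a power of two and $d\le\beta\le d^{O(1)}$. Let $V$ be an integer $(d,d)$-matrix with $\|V\|,\|V^{-1}\|\le2^\beta$. After a preparation costing $d^{3+o(1)}\beta$ bit operations, one can find, for any vector $a$ with $O(\beta)$ binary digits per entry, an integer vector $w$ with

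$$|V(a-w)|\le\gamma(d)\min_{w^*\in\mathbb Z^d}|V(a-w^*)|.$$

The storage and the work for each $a$ are $d^{2+o(1)}\beta$.

*Proof.* We use two known results. Householder triangularization with unit roundoff $u$ gives the exact triangular factor of a matrix within relative distance $d^{O(1)}u$ of its input [11, Chapter 19]. A plane lattice basis with $O(\beta)$-bit entries can be Gauss reduced, with its transformation, in $\beta(\log\beta)^{O(1)}$ bit operations [20].

a) *Normalization.* Let $X$ have order $d'\le d$ and $\|X\|,\|X^{-1}\|\le2^{O(\beta)}$. Triangularize it with $O(\beta)$ digits, and subtract integer multiples of earlier columns from later ones. This gives a unimodular $U$ and an upper triangular $T$ with $O(\beta)$-digit entries such that

$$T=\Omega XU,\qquad T_{ii}>0,\qquad|T_{ij}|\le T_{ii}/2\quad(i<j).\tag{4.3}$$

Here $\Omega$ changes Euclidean lengths by a factor between $e^{-\eta}$ and $e^\eta$, where $\eta=2^{-c\beta}$ and the constant $c$ is as large as we wish. The cost is $d'^3\beta(\log\beta)^{O(1)}$.

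b) *The recursion.* Put $\rho=2^{\lceil\sqrt{\log_2d}\rceil+1}$. Normalize $V$ and apply the following procedure to the resulting $T$. It returns the product of its column transformations and the inverse of that product.

If $T$ has order 2, do nothing when $T_{11}\le2T_{22}$. Otherwise Gauss reduce and normalize.

If $T$ has order $d'>2$, split it into $\min\{\rho,d'\}$ equal blocks and perform $O(\rho^2\log^2d)$ sweeps. To treat two neighbouring blocks, call the procedure on their joint diagonal submatrix, apply the returned transformation to the corresponding columns of $T$, and normalize.

Each level divides the order by $\rho/2$ until order 2 is reached. So the depth $k$ is $O(\sqrt{\log d})$, and $\rho^k=d^{1+o(1)}$. A call makes $O(\rho^3\log^2d)$ subcalls. There are thus $d^{3+o(1)}$ calls and normalizations in all.

c) *Quality.* Put $\ell_i=\ln T_{ii}$. The number $T_{ii}$ is the distance of column $i$ from the span of the earlier columns. Hence the factor $\Omega$ in (4.3) changes each $\ell_i$ by at most $\eta$. Also, a transformation of consecutive columns affects only their own $\ell_i$, and it does so exactly as in their diagonal submatrix.

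A Gauss reduction replaces the first column by a shortest lattice vector, whose length lies between $T_{22}$ and $T_{11}$. It preserves $T_{11}T_{22}$. It is therefore a move, and it leaves a drop of at most $\ln2$.

For the analysis, keep a nominal sequence. It starts at the initial $\ell$ and undergoes only these moves, with the same values of $\theta$. Such averaging does not increase the maximum distance between the actual and nominal sequences. Each normalization adds at most $\eta$ to this distance when it is performed, and at most $\eta$ more when its call returns. For large $c$ the distance stays below $1/4$. Since $\ln2>1/2$, each nominal replacement is then a legitimate move.

Calls of order 2 leave nominal drop at most 2. Moves keep the nominal sequence within its initial range, so Lemma 5 applies at every level with $D_0=O(\beta)$. The final actual drop is at most

$$\Delta_0=2(20\rho\ln d)^k+\tfrac12=d^{1+o(1)}.$$

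d) *Cost.* By c), all diagonal entries stay between $2^{-\beta-2}$ and $2^{\beta+2}$. Together with (4.3) and $d\le\beta$, this gives $\|T\|,\|T^{-1}\|\le2^{O(\beta)}$ for all normalized matrices and their diagonal submatrices.

Every accumulated transformation has the form $T_{\rm in}^{-1}\Omega^{-1}T_{\rm out}$ with a near isometry $\Omega$. So it and its inverse have norm $2^{O(\beta)}$. The constants do not depend on the level or on $c$. By induction over the run, a) is always applicable.

Normalizations at depth $i<k$ cost in total

$$O(\rho^3\log^2d)^{i+1}\,\bigl(d(2/\rho)^i\bigr)^3\,\beta(\log\beta)^{O(1)}=d^{3+o(1)}\beta .$$

The calls of order 2 obey the same bound. Only one call per level is stored at a time.

e) *Rounding.* We now have $T=\Omega VU$, where $\Omega$ changes lengths by a factor between $1/2$ and $2$. As in [3], put $\bar a=U^{-1}a$. Choose the integers $\bar w_d,\dots,\bar w_1$ in turn so that coordinate $i$ of $T(\bar a-\bar w)$ has modulus at most $T_{ii}/2$. This takes $O(d^2)$ exact operations on $O(\beta)$-digit numbers.

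Let $\bar w^*\ne\bar w$ be integral, and let $j$ be the last position in which the two differ. Coordinate $j$ of $T(\bar a-\bar w^*)$ has modulus at least $T_{jj}/2$, and the later coordinates agree with those of $T(\bar a-\bar w)$. Hence

$$\|T(\bar a-\bar w)\|^2\le(1+de^{2\Delta_0})\,\|T(\bar a-\bar w^*)\|^2 .$$

The lemma follows with $w=U\bar w$ and $\gamma(d)=6de^{\Delta_0}$. ∎

**Theorem 1.** Let $K$ be a symmetric matrix of order $\nu\ge2$ with at most $N\ge\nu$ nonzero entries, $\|K\|\le1$ and $\|K^{-1}\|\le\kappa$. Let $0<\varepsilon\le1/2$ and $L=O(\nu)$. Then

i) Steps 1 to 4 take $O^*(N\nu)$ bit operations,

ii) Steps 5 to 7 take $O^*(N\nu^{1/2})$ bit operations,

iii) all these steps run in $O^*(N+\nu^{3/2})$ bits of storage,

iv) with probability at least $3/4$ over Steps 1 to 3, the output satisfies $\|x-K^{-1}g\|\le\varepsilon$ simultaneously for all inputs $g$ with $\|g\|\le1$.

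*Proof.* The expected number of nonzero entries of $F$ is at most $400\lambda\nu J$, so Step 2 fails with probability at most $1/10$. By Lemmas 2 to 4, it succeeds and (2.3) holds with probability at least

$$1-\tfrac1{10}-5\cdot2^{-3r/4}-2^{1-\lambda}-3\cdot2^{-r}>\tfrac34 .$$

We have $s=\Theta(\sqrt{\nu L})$, and $L=O(\nu)$ gives $\lambda=O(s)$. Thus $\log P=s^{1+o(1)}$. The entries of $V$ are at most $P$, and those of $V^{-1}$ are at most 1 in modulus. So Lemma 6 applies with $d=2s$ and $\beta=s^{1+o(1)}$.

Assume (2.3). By (3.3) and the choice of $R$, the hypotheses of Lemma 1 hold for every $g$. Since $R^{11}<P/2$, Step 7 finds $z=M^{-1}(v-By)$ exactly. Hence $x=phM^{-1}\bar g$ with $\bar g=(v-By)/R^6$, and

$$\|\bar g-g\|\le\sqrt\nu\,(2R^3+1)/R^6\le R^{-2}.$$

By (3.2), $\|x-K^{-1}g\|\le2\kappa R^{-2}+\varepsilon/4\le\varepsilon$. This proves iv).

In counting the work we omit factors $\nu^{o(1)}$. A product with $H$ is a convolution, so one pass of (2.2) costs $NL$ and a solution modulo $P$ costs $N\beta$. The factors $F$ and $\Gamma$ have $\nu L$ nonzero entries, so a product with $B$ or $B'$ costs $\nu L\beta$. Step 6 costs $s^2\beta$. Steps 5 to 7 therefore cost

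$$(N+\nu L)(\nu L)^{1/2}.$$

Computing $\Theta$ costs $s$ times as much. The reduction costs $s^3\beta$, which is $(\nu L)^2$, and the sampling costs no more. This proves i) and ii).

Apart from $\hat K$, the algorithm holds $\nu L$ numbers of $O(\beta)$ bits at any time. This proves iii). ∎

**Theorem 2.** Let $C$ and $A$ together have at most $N\ge\nu=n+m$ nonzero entries, with $\|C\|,\|A\|\le1$. Let $W_0,W_1,\dots$ be working sets, each differing from its predecessor in at most two indices, with $\|K(W_j)^{-1}\|\le\kappa$ for a given $\kappa\ge1$. Let $0<\varepsilon\le1/2$ and $L=O(\nu)$.

Consider $k$ requests. Each either passes to the next working set or asks for $K(W_j)^{-1}g$ to within $\varepsilon$, where $\|g\|\le1$. Working sets and right hand sides may depend on earlier answers. Then all requests can be answered correctly in $O^*(N+\nu^{3/2})$ bits of storage, with an expected number of bit operations

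$$O^*(N\nu+kN\nu^{1/2}).$$

*Proof.* Use Step 8. We have $\|K(W)\|\le2$, so Theorem 1 applies to $K_0/2$. The matrices $U_1$ and $U_2$ have $O(\sqrt\nu)$ columns, each of norm at most 2. Multiplication verifies that

$$S^{-1}=I-U_2'K(W_j)^{-1}U_1 .$$

Hence $S$ and all matrices in (3.1) have norm $(\nu\kappa)^{O(1)}$. It is therefore enough to carry out each solution with $K_0$, and the remaining arithmetic, to accuracy $\varepsilon_1=\varepsilon/(\nu\kappa)^{O(1)}$. This needs $O(L)$ digits. Errors do not accumulate from one request to the next, since every column of $Z$ comes from a separate solution with $K_0$.

To make every answer correct, run Theorem 1 with an accuracy that guarantees $\|K_0x-g\|\le\varepsilon_1/(4\kappa)$ in the event iv). Compute this residual norm to within $\varepsilon_1/(4\kappa)$, and accept $x$ if the result is at most $\varepsilon_1/(2\kappa)$. An accepted $x$ has error at most $\varepsilon_1$.

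If $x$ is rejected or Step 2 fails, repeat the construction with fresh random numbers. A construction satisfying iv) is never rejected, whatever the requests. The expected number of constructions for each $K_0$ is thus at most $4/3$.

A request needs $O(1)$ solutions with $K_0$ and $O(1)$ products with matrices of size $\nu$ by $O(\sqrt\nu)$. It also needs at most one solution with $S$, obtained by a fresh Householder triangularization. The total is $O^*(N\nu^{1/2}+\nu^{3/2})=O^*(N\nu^{1/2})$. Finally, there are $O(1+k/\sqrt\nu)$ matrices $K_0$, each with expected set-up cost $O^*(N\nu)$. ∎

**Remark.** Symmetry is no restriction in Theorem 1, since a general $K$ may be replaced by $\begin{pmatrix}0&K\\K'&0\end{pmatrix}$. By Section 2, Theorem 2 supplies the directions and multipliers of the algorithm in [4]. With $C=0$ it supplies those of the simplex method.

The theorem bounds the work per step and says nothing about the number of steps. Sign and ratio tests need tolerances, as in any finite precision implementation. The constants are large, and no claim of practical efficiency is made.
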